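# CADEN: The Optimal Error Exponent for Categorical Causal Discovery under Drift of Bounded Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for nonstationary causal discovery, including CANMI for incomplete data, condition on time. One trajectory contains only one record per time point, so the drift must be restricted, usually to be smooth, periodic or piecewise constant. We replace these restrictions by one quantity, the Lempel–Ziv entropy of the drift, and study categorical records whose probabilities are bounded below. For records that are independent given the drift, we determine the optimal error exponent for selecting among candidate causal models under any given entropy budget. The exponent has a single-letter formula, one score attains it, and for compact models it vanishes at a sharp threshold that generalizes Wyner's common information. At zero entropy, with bounded lags and no self-masking, one estimator recovers the complete-data law at almost every time. Under strong faithfulness it also recovers a time-varying Markov equivalence class. For finite-valued schedules of unknown phase, zero entropy is necessary for recovery under all mechanisms. Finally, drift of arbitrarily small positive entropy in the missingness alone can reverse the inferred direction of a strong edge that is oriented by a weak v-structure.

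## 1 Introduction

A sensor network ages, and both the process it measures and its tendency to drop readings change. Pooling its records produces dependence that no causal edge explains. CANMI (Anonymous) addresses this by combining the time surrogate of CD-NOD (Huang et al., 2020) with the missing-data correction of MVPC (Tu et al., 2019). It assumes that every hidden confounder is a smooth function of time.

Its guarantees concern the distribution conditional on time, which must be learned from one record per time point. Smoothness is one way to make that possible, and periodicity and rare change points are others. Each has its own method (Table 1). None covers, for example, a rapidly switching duty cycle of irrational frequency superimposed on a trend. This raises the question: *how much nonstationarity can causal discovery tolerate, and what does it cost?*

Table 1: Restrictions on the drift.

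| Method | Drift | Drifting missingness |
|---|---|---|
| CD-NOD | smooth, or known domains | no |
| PCMCI$_\Omega$ (Gao et al., 2023) | periodic | no |
| SpaceTime (Mameche et al., 2025) | piecewise constant | no |
| CANMI | smooth | yes |
| This paper | any form, within an entropy budget | yes |

We answer it with CADEN, a method for **CA**usal discovery under **D**rift of bounded **EN**tropy. It conditions on the last few records in place of the time index. The confounding that survives is at most the entropy of the drift (Lemma 1). Allowing each candidate graph exactly this much confounding gives an optimal score.

**Contributions.** For categorical records with positive probabilities, we prove the following.

- Without lags, we find the exact optimal error exponent for every positive entropy budget, and a rule that attains it (Theorem 4, the main result). For compact models there is a sharp threshold between exponentially small error and guessing (Theorem 3).
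- With lags and without self-masking, one estimator tracks every zero-entropy drift (Theorem 1). Under strong faithfulness it tracks the graph up to Markov equivalence (Corollary 1). For finite-valued schedules of unknown phase, the entropy condition cannot be weakened (Theorem 2).
- The CANMI paper asks whether nonstationarity can cause wrong orientations. It can, even when only the missingness drifts, and no method that is consistent on stationary data is immune (Theorem 5).

**Outline.** Section 2 gives the model, Section 3 the theory and algorithm, and Section 4 examples. Section 5 concludes. Related work is in Appendix B and proofs are in Appendix C.

## 2 Preliminaries

**Notation.** Logarithms are natural and $\|\cdot\|$ is the $\ell_1$ norm. The symbols $H$, $I$ and $\mathrm{KL}$ denote entropy, mutual information and relative entropy. The vector $V=(X_1,\dots,X_d)$ takes values in a finite product set $\mathcal X$.

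### 2.1 Causal and missingness mechanisms

As in a missingness graph (Mohan et al., 2013), $R_i=1$ means that $X_i$ is missing. A *record* $Z$ consists of $R$ and the observed values. Let $\mathcal Z$ be the set of possible records; some variables may be declared fully observed. We identify complete records with elements of $\mathcal X$.

A *mechanism* $\theta=(p,\pi)$ draws $V$ from $p$. It then observes each $X_i$ independently with probability $\pi_i(V)$. Its record law is $Q_\theta$. Put
$$\Delta_c=\{Q:\ Q\text{ is a law on }\mathcal Z,\ Q(z)\ge c\text{ for all }z\}.$$

### 2.2 Entropy of a drift

For a finite-valued sequence $v$, let $H_k(v_1^N)$ be the entropy of the empirical law of the $N$ cyclic blocks of length $k$ in $v_1,\dots,v_N$. Set
$$h_0(v)=\inf_k\limsup_N H_k(v_1^N)/k .$$
Up to normalization, this is the compressibility of Ziv and Lempel (1978). For a sequence $u$ in a compact metric space, let $\rho_N(u,v)$ be the average distance between $u_t$ and $v_t$ over $t\le N$. Its *entropy* is
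$$h(u)=\sup_{\varepsilon>0}\ \inf\{h_0(v):\ v\text{ finite-valued},\ \limsup_N\rho_N(u,v)\le\varepsilon\}.$$
This is a property of an individual sequence. No stochastic model of the drift is assumed.

### 2.3 Assumptions

Fix a maximal lag $\tau\ge0$ and let $\mathcal Y=\mathcal X^\tau$.

**Assumption 1** (Exogenous drift). *Given all earlier variables and indicators, $(V_t,R_t)$ is drawn from a mechanism $\theta_t(y)=(p_t(\cdot\mid y),\pi_t(\cdot\mid y))$, where $y=(V_{t-\tau},\dots,V_{t-1})$. The sequence $(\theta_t)$ is deterministic and unknown.*

**Assumption 2** (Positivity). *Every $Q_{\theta_t(y)}$ lies in $\Delta_c$, for a known $c>0$.*

**Assumption 3** (No self-masking). *The probability of observing $X_{i,t}$ does not depend on $X_{i,t}$, given the other current and lagged variables.*

**Assumption 4** (Strong faithfulness). *Give $y$ the uniform law. The resulting law of $(y,V_t)$ is Markov to a DAG $G_t$ in which the lagged variables are roots. Every pair that is d-connected given a set has conditional mutual information at least $\lambda$ given that set, for a known $\lambda>0$.*

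Assumption 1 covers random exogenous confounders by conditioning on their path. Assumption 4 is a version of the condition of Zhang and Spirtes (2003). The parents of the indicators may be unknown and may change at every step.

The *drift* is the sequence $u_t=(Q_{\theta_t(y)})_{y\in\mathcal Y}$. Distances between such kernels are maximal $\ell_1$ distances over $y$. When $\tau=0$, the records are independent with $Z_t\sim u_t$. If the mechanisms depend continuously on a latent path in a compact set, $h(u)$ is at most the entropy of that path (Appendix A).

## 3 Proposed Method: CADEN

### 3.1 Problem definition

We observe $Z_1,\dots,Z_N$ and consider two tasks.

*Tracking.* Estimate every $p_t$. The risk is $\mathrm{Risk}_N=\mathbb E\,\frac1N\sum_{t\le N}\|\hat p_t-p_t\|$.

*Selection* ($\tau=0$). There are hypotheses $\mathcal H_1,\dots,\mathcal H_m$, with $m\ge2$. Each is a nonempty family of nonempty subsets of $\Delta_c$. A drift *obeys* $\mathcal H_g$ if it stays inside one member of $\mathcal H_g$. The task is to find $g$.

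In the main example, $g$ indexes Markov equivalence classes. The family $\mathcal H_g$ has one member $\mathcal M_g$: the record laws of all mechanisms that satisfy Assumptions 2–4 with a graph in class $g$. Invariances can also be expressed. If only the missingness drifts, take one member for each admissible $p$.

For a budget $h>0$, the *optimal exponent* is
$$\sup_{(\hat g_N)}\ \inf_{\substack{g,\ u\text{ obeying }\mathcal H_g\\ h(u)<h}}\ \liminf_N\ -\frac1N\log P_u(\hat g_N\ne g),\tag{1}$$
where the supremum is over all sequences of possibly randomized rules.

### 3.2 Theoretical analysis

Let $k=\lceil\sqrt{\log N}\,\rceil$ and read time cyclically. With the data fixed, draw $T$ uniformly from $\{1,\dots,N\}$ and, independently, $J$ uniformly from $\{0,\dots,k-1\}$. Put
$$Z=Z_T,\qquad Y=(Z_{T-\tau},\dots,Z_{T-1}),\qquad B=B_T^J,\qquad W=(B,Y),$$
where $B_t^j=(j,Z_{t-\tau-j},\dots,Z_{t-\tau-1})$. We call $W$ the *context*. We write $\hat P$ and $\hat I$ for probability and information under this draw.

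**Lemma 1** (Context replaces time). *For every data sequence and every finite-valued $v$,*
$$\hat I(v_T;Z\mid W)\le H_k(v_1^N)/k .$$

For $y\in\mathcal Y$, estimate the record law by
$$\hat u_t(\cdot\mid y)=\frac1k\sum_{j<k}\hat P(Z=\cdot\mid B=B_t^j,\ Y=y),\tag{2}$$
using the uniform law when the conditioning event is null. Move this estimate to a nearest point of $\Delta_c$. Then obtain $\hat p_t(\cdot\mid y)$ by applying
$$\Phi(Q)(x)\propto\frac{Q(x)}{\prod_i\pi_i^Q(x)},\qquad \pi_i^Q(x)=\frac{\sum_{x_i}Q(x)}{\sum_{x_i}Q(x)+Q(x^{(i)})}.\tag{3}$$
Here $i$ ranges over the partially observed variables, and $x^{(i)}$ is $x$ with only entry $i$ missing. This is the usual inverse weighting (Mohan et al., 2013).

**Theorem 1** (Recoverability). *Under Assumptions 1–3, there is $C=C(\mathcal Z,\tau,c)$ such that, for every sequence $v$ in a finite set $\mathcal A$ of kernels,*
$$\mathrm{Risk}_N\le C\Big(\sqrt{H_k(v_1^N)/k}+\rho_N(u,v)\Big)+o(1).\tag{4}$$
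*The remainder is uniform in $u$ and $v$ for fixed $|\mathcal A|$. In particular, $\limsup_N\mathrm{Risk}_N\le C\sqrt{h(u)}$.*

**Corollary 1** (Time-varying graphs). *Under Assumptions 1–4, run the PC algorithm on each $\hat p_t$, with $y$ uniform, declaring independence when the conditional mutual information is below $\lambda/2$. The expected fraction of times at which it misses the equivalence class of $G_t$ has limit superior at most $C'\sqrt{h(u)}/\lambda$, where $C'=C'(\mathcal Z,\tau,c)$.*

For the converse, take $\tau=0$ and a finite-valued schedule $s$. Assign to each of its values a mechanism that satisfies Assumptions 2 and 3. Let $\mathrm{Risk}_N^{(r)}$ be the risk when the records follow $s_{r+1},\dots,s_{r+N}$. Call $s$ *trackable* if every such assignment admits estimators with
$$\lim_N\ \limsup_M\ \frac1M\sum_{r<M}\mathrm{Risk}_N^{(r)}=0 .$$
The estimators may know the schedule and the mechanisms. Only the phase $r$ is withheld.

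**Theorem 2** (Zero entropy is the exact condition). *If $|\mathcal X|\ge2$, then $s$ is trackable if and only if $h(s)=0$.*

We turn to selection, with $\tau=0$. Let $W$ now be any finite-valued variable, jointly distributed with a record $Z$. For a finite-valued random element $U$ of $\Delta_c$ on the same space, define
$$\mathsf I(U)=I(U;Z\mid W),\qquad \mathsf D(U)=\mathbb E\log\frac{P(Z\mid U,W)}{U(Z)}=\mathbb E[-\log U(Z)]-H(Z\mid U,W).$$
The first measures the hidden drift that $U$ invokes, and the second its lack of fit. We have $0\le\mathsf D(U)\le\log(1/c)$, with $\mathsf D(U)=0$ exactly when $Z$ has law $U$ given $(U,W)$. Define
$$S_g(h;P_{WZ})=\inf\{\mathsf D(U):\ U\text{ takes values in one member of }\mathcal H_g,\ \mathsf I(U)\le h\},\tag{5}$$
$$E(h)=\min_{g\ne g'}\ \inf_{P_{WZ}}\ \max\{S_g(h;P_{WZ}),\,S_{g'}(h;P_{WZ})\}.\tag{6}$$

Suppose that there are two hypotheses, each consisting of one compact set, $\mathcal M_0$ or $\mathcal M_1$. A *configuration* is a finite-valued tuple $(W,Z,U_0,U_1)$ with $U_i\in\mathcal M_i$. It is *exact* if $\mathsf D(U_0)=\mathsf D(U_1)=0$. The *critical entropy* is
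$$h^*=\inf_{\text{exact}}\ \max\{\mathsf I(U_0),\mathsf I(U_1)\},\qquad \inf\emptyset=\infty .$$

**Theorem 3** (Sharp threshold). *Let $\tau=0$, and let $\mathcal M_0,\mathcal M_1\subseteq\Delta_c$ be compact.*

1. *$E(h)>0$ if and only if $h<h^*$. Moreover, $h^*>0$ if and only if the sets are disjoint, and $h^*=\infty$ if and only if their convex hulls are disjoint.*
2. *For every $N$ and all lists $\mathcal U_i\subseteq\mathcal M_i^N$ of at most $e^{hN}$ drifts each, some test has worst-case error probabilities that sum to at most $e^{-NE(h)}$.*
3. *If $h>h^*$, there are such lists for which this sum is at least $1-o(1)$ for every test.*

The proof shows that five values of $W$ suffice, with $|\mathcal Z|+2$ values of each $U_i$ for each value of $W$. Thus $E(h)$ and $h^*$ are finite-dimensional optimization problems. In the main example the sets $\mathcal M_g$ are compact, and they are disjoint because $p=\Phi(Q_\theta)$. Every pair of equivalence classes therefore has positive critical entropy.

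### 3.3 Algorithm

---
**Algorithm 1** CADEN (selection)

**Input:** records $Z_1,\dots,Z_N$, hypotheses $\mathcal H_1,\dots,\mathcal H_m$, budget $h$
**Output:** index $\hat g$

1. Tabulate the empirical law $\hat P_{WZ}$ of contexts and records.
2. Compute $\hat S_g=S_g(h;\hat P_{WZ})$ for each $g$.
3. Return a minimizer $\hat g$ of $\hat S_g$.

---

The rule does not search over drifts or segmentations. Once the values of $U$ are restricted to a finite set, (5) is a convex program in $P(U\mid W,Z)$.

**Theorem 4** (Optimality of CADEN). *Let Assumptions 1 and 2 hold with $\tau=0$. For all hypotheses $\mathcal H_1,\dots,\mathcal H_m$ and every $h>0$, the optimal exponent (1) equals $E(h)$, and Algorithm 1 attains it. Moreover, if $u$ obeys $\mathcal H_g$ and $h(u)<h$, then for every $s>0$,*
$$P_u(\hat S_g\ge s)\le e^{-N(s-o(1))}.\tag{7}$$

Assumptions 3 and 4 are not used here, so the candidate models may include self-masking. Bound (7) also gives a sensitivity analysis: a score bounded away from zero refutes a graph unless the drift has entropy at least $h$.

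**Corollary 2** (General records). *Let independent records take values in any measurable space. Let $\mathcal M_1,\dots,\mathcal M_m$ be disjoint sets of record laws, each compact in total variation. There are $h>0$ and a rule whose error decays exponentially for every drift that stays in one $\mathcal M_g$ and has entropy below $h$.*

## 4 Examples

### 4.1 Drifts of zero entropy

**Proposition 1.** *The following have entropy zero:*

1. *sequences whose average distance between consecutive terms tends to zero;*
2. *$q(t)\bmod1$ on the circle, for any real polynomial $q$;*
3. *$\mathbf 1\{\omega t\bmod1<1/2\}$, for any real $\omega$;*
4. *continuous functions of finitely many zero-entropy sequences.*

One estimator therefore handles slow trends, sparse change points, unknown frequencies, chirps and their combinations. With an irrational $\omega$ near $1/2$ in item 3, the graph may change at nearly every step without being periodic. Bound (4) also covers the scaling $u_t=F(t/N)$ with $F$ continuous: take $v$ to be a step function.

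### 4.2 Special cases of the threshold

Take two fully observed variables. Let $\mathcal M_1=\{Q\}$ describe a stationary edge, and let $\mathcal M_0$ consist of the product laws in $\Delta_c$. In an exact configuration, $Z$ has law $Q$ given every value of $W$. Hence $h^*$ is the least $I(U;Z)$ over representations of $Q$ as a mixture of these product laws. This is the common information of Wyner (1975), with components restricted to $\Delta_c$.

For $h\ge\log|\mathcal Z|$ the constraint in (5) is void. Theorem 3 then reduces to the convex-hull criterion for arbitrarily varying sources.

### 4.3 Missingness alone can reverse an edge

**Theorem 5.** *Fix $h,c_0>0$ and $s,\delta\in(0,1)$ with $s(1+\delta)<1$. Let $p,p'\ge c_0$ have the same univariate marginals, and let $\|p-p'\|$ be sufficiently small in terms of $h,c_0,s,\delta$ and $\mathcal X$. There is an i.i.d. sequence of missingness mechanisms with the following properties.*

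1. *No mechanism is self-masking, each indicator has at most one parent at each time, and all observation probabilities lie in $[s(1-\delta),s(1+\delta)]$.*
2. *Almost surely, the sequence has entropy below $h$.*
3. *Applied to i.i.d. data from $p$, and averaged over the sequence, it yields exactly the law of i.i.d. data from $p'$ with each entry observed independently with probability $s$.*

On $\{\pm1\}^3$, fix $\beta\in(0,1)$, take a small $\gamma>0$, and let
$$p(x)=\tfrac18(1+\beta x_1x_2+\gamma x_2x_3),\qquad p'(x)=\tfrac18(1+\beta x_1x_2+\gamma x_1x_3).$$
Under $p$, the variables $X_1$ and $X_3$ are independent, and their covariance given $X_2$ is $-\beta\gamma$. The other two pairs have covariances $\beta$ and $\gamma$, both marginally and given the third variable. So $p$ is faithful to $X_1\to X_2\leftarrow X_3$. By symmetry, $p'$ is faithful to $X_2\to X_1\leftarrow X_3$.

Consider any method that is consistent for $p'$ under stationary, completely random missingness. On the data of Theorem 5 it reports $X_2\to X_1$ with probability tending to one, although the truth is $X_1\to X_2$. By dominated convergence, it is inconsistent for some fixed drift of entropy below $h$. The strength $\beta$ is arbitrary. The weak edge $\gamma$ shrinks with $h$, as Corollary 1 requires.

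## 5 Conclusion

The smoothness assumption behind CANMI can be replaced by a condition on entropy. For positive categorical models without self-masking, zero entropy permits recovery at almost every time. Without lags, the cost of any positive entropy budget for model selection is given exactly by (6), and conditioning on recent records attains it.

# Appendix

## A Notation and Elementary Properties

The *overlap* of two finite measures on a finite set is $\mathrm{ov}(P,P')=\sum_z\min\{P(z),P'(z)\}$. For probability laws, it is the least sum of error probabilities in testing one against the other. It is supermultiplicative under products.

We use four properties of drift entropy.

**(E1)** $H_k(v_1^N)/k$ is nonincreasing in $k$, because $(v_{T+i})_i$ is a stationary process.

**(E2)** If $v$ is a concatenation of words from a list of $M$ words of length $n$, then $h(v)\le h_0(v)\le(\log M)/n$. Indeed, at most $nM^{l/n+2}+l$ cyclic blocks of length $l$ occur.

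**(E3)** If $F$ is continuous, then $h(F(u,u'))\le h(u)+h(u')$. For $h_0$ this follows from subadditivity of entropy and (E1). It passes to $h$ because, by compactness, for every $\eta>0$ there is $K$ with $\mathrm{dist}(F(a),F(b))\le\eta+K\,\mathrm{dist}(a,b)$.

**(E4)** In the definition of $h(u)$, we may require $v$ to take values in the range of $u$. Replace each value of $v$ by a point of that range that is nearest up to $\varepsilon$. The limiting distance becomes at most $3\varepsilon$, and $h_0$ does not increase.

## B Related Work

Table 1 lists the closest causal discovery methods. Recent work learns latent regimes (Zan et al., 2026) or proves identifiability for structured switching models (Balsells-Rodas et al., 2026; Hulsman et al., 2026). The latter models allow positive entropy by restricting the law of the regime process and the mechanisms, so those results are complementary to ours. Kocaoglu et al. (2020) bound the entropy of an i.i.d. confounder to distinguish causation from confounding. We constrain a whole latent path, which may have any temporal structure.

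Error exponents are known for composite i.i.d. sources and for unrestricted arbitrarily varying sources (Brandão et al., 2020; Mosonyi et al., 2020). Lami (2025) gives Stein exponents for broad composite families. Theorem 4 treats every entropy budget between constant and unrestricted drift. To our knowledge, formula (6) and the optimality of the score (5) are new.

Several ideas are borrowed. The separation of zero-entropy signals from independent noise goes back to Furstenberg (1967). The Kamae–Weiss theorem (Kamae, 1973) is a precedent for zero entropy as an exact condition on a selection sequence. Chain-rule bounds on an entropy-limited adversary appear in repeated games (Neyman and Okada, 2000; Gossner and Vieille, 2002). Tests based on empirical divergences follow Hoeffding (1965) and Ziv (1988). Lemma 2 adds a change of measure to the soft-covering argument (Wyner, 1975; Cuff, 2013). Confounded indicators are known to obstruct identification (Nabi et al., 2020), and weak edges are known to flip orientations (Kelly and Mayo-Wilson, 2010). Theorem 5 combines the two effects at arbitrarily small entropy.

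## C Proofs

### Proof of Lemma 1

The process $(v_{T+i},Z_{T+i})_i$ is stationary. Let $A=(v_T,\dots,v_{T+k-1})$. Since $W$ includes $J$, shifting the $j$th term by $j$ gives
$$k\,\hat I(v_T;Z\mid W)=\sum_{j<k}\hat I(v_{T+j};Z_{T+j}\mid Z_{T-\tau},\dots,Z_{T+j-1}).$$
Replacing $v_{T+j}$ by $A$ can only increase each term. By the chain rule, the resulting sum is at most $H(A)=H_k(v_1^N)$. ∎

### Proof of Theorem 1

*Step 1: a second-moment bound.* Let $\xi_t\in[-1,1]$ be a function of $Z_{\le t}$ with $\mathbb E[\xi_t\mid Z_{<t-\tau}]=0$. Let $A_t$ be a function of $Z_{<t-\tau}$ with values in a set of size $M$. The variables $\mathbf 1\{A_t=\alpha\}\xi_t$ are orthogonal at times more than $\tau$ apart. Their sum therefore has second moment at most $(2\tau+1)\sum_tP(A_t=\alpha)$. By Cauchy–Schwarz,
$$\mathbb E\sum_\alpha\Big|\frac1N\sum_t\mathbf 1\{A_t=\alpha\}\xi_t\Big|\le\sqrt{(2\tau+1)M/N}.\tag{8}$$

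For each $j<k$, apply this to the times $t>k+\tau$ with $A_t=(v_t,B_t^j)$. Then $M\le|\mathcal A||\mathcal Z|^k=N^{o(1)}$, and the omitted times contribute $o(1)$. Write $Y_t=(Z_{t-\tau},\dots,Z_{t-1})$. For $y\in\mathcal Y$ and $z\in\mathcal Z$, use the two choices
$$\xi_t=\mathbf 1\{Y_t=y\}\big(\mathbf 1\{Z_t=z\}-u_t(z\mid y)\big),\qquad \xi_t=\mathbf 1\{Y_t=y\}-P(Y_t=y\mid Z_{<t-\tau}).$$
The first is centered because $Y_t=y$ reveals all the lagged variables. In the second, the conditional probability is at least $c^\tau$ by Assumption 2.

Let $a$ and $b$ denote values of $v_T$ and $B$, and let $y$ range over $\mathcal Y$. Averaging (8) over $j$ gives
$$\mathbb E\sum_{a,b,y}\hat P(a,b,y)\,\|\hat P(\cdot\mid a,b,y)-a(\cdot\mid y)\|\le\rho_N(u,v)+o(1),\tag{9}$$
$$\mathbb E\sum_{a,b,y}\big(c^\tau\hat P(a,b)-\hat P(a,b,y)\big)_+=o(1).\tag{10}$$

*Step 2: the record laws.* By (2) and convexity,
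$$\frac1N\sum_t\|\hat u_t-v_t\|\le\sum_{a,b,y}\hat P(a,b)\,\|\hat P(\cdot\mid b,y)-a(\cdot\mid y)\|.$$
By (10), we may replace the weight $\hat P(a,b)$ by $c^{-\tau}\hat P(a,b,y)$ at expected cost $o(1)$. Pinsker's and Jensen's inequalities give
$$\sum_{a,b,y}\hat P(a,b,y)\,\|\hat P(\cdot\mid b,y)-\hat P(\cdot\mid a,b,y)\|\le\sqrt{2\hat I(v_T;Z\mid W)}.$$
With (9), Lemma 1 and the triangle inequality, we obtain
$$\mathbb E\,\frac1N\sum_t\|\hat u_t-u_t\|\le c^{-\tau}\Big(\sqrt{2H_k(v_1^N)/k}+2\rho_N(u,v)\Big)+o(1).$$

*Step 3: the data laws.* Under Assumption 3, put $K_i=\sum_{x_i}p(x)\prod_{j\ne i}\pi_j(x)$. Then $\sum_{x_i}Q_\theta(x)=\pi_iK_i$ and $Q_\theta(x^{(i)})=(1-\pi_i)K_i$. Hence $\Phi(Q_\theta)=p$. The map $\Phi$ is smooth near the compact convex set $\Delta_c$, so it is Lipschitz there. Projection onto $\Delta_c$ at most doubles the error. This proves (4). Since $k\to\infty$, the last assertion follows from (E1) and the definition of $h(u)$. ∎

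### Proof of Corollary 1

The laws in $\Phi(\Delta_c)$ are bounded below, so conditional mutual information is Lipschitz on them. There is therefore a constant $K$ such that every independence decision is correct when $\|\hat p_t-p_t\|<\lambda/K$. With correct decisions, PC returns the equivalence class. Apply Markov's inequality and Theorem 1. ∎

### Proof of Theorem 2

Suppose $h(s)=0$. The resulting drift $u$ has entropy zero by (E3). Given $\varepsilon>0$, choose $v$ and $l$ with $\limsup_M\rho_M(u,v)\le\varepsilon$ and $\limsup_MH_l(v_1^M)/l\le\varepsilon$. Apply (4) and (E1) to each window, and average over $r<M$. The average of the windows' cyclic $l$-block laws is within $O(l/N+N/M)$ of the $l$-block law of $v_1^M$. By concavity and continuity of entropy and the square root, the iterated limit superior of the average risk is at most $C(\sqrt\varepsilon+\varepsilon)$. So $s$ is trackable.

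Suppose $h(s)=h>0$, and let $s$ take $L$ values. Use one completely random missingness mechanism for all of them. Choose distinct positive data laws so close together that the record laws satisfy $\mathrm{KL}(Q_a\|Q_1)\le h/4$ for all $a$. Let $\delta>0$ be the least distance between these data laws.

Fix $N$, draw $r$ uniformly from $\{0,\dots,M-1\}$, and put $A=(s_{r+1},\dots,s_{r+N})$. Then $\limsup_MH(A)\ge Nh_0(s)\ge Nh$, while $I(A;Z_1^N)\le Nh/4$. So $H(A\mid Z_1^N)\ge Nh/2$ for infinitely many $M$.

Round each $\hat p_t$ to the nearest of the $L$ data laws. For those $M$, Fano's inequality shows that the average symbol error $e$ satisfies $H_{\rm bin}(e)+e\log L\ge h/2$. Hence $e\ge e_0(h,L)>0$, and the average risk is at least $\delta e_0/2$. This holds for every $N$, so $s$ is not trackable. ∎

### A covering lemma

**Lemma 2.** *Let $(W,Z,U_0,U_1)$ be finite-valued, with $\mathsf I(U_i)<h'$ and $\mathsf D(U_i)<\kappa$ for $i=0,1$. There are lists $\mathcal C_i$ of $M=\lceil e^{nh'}\rceil$ words of length $n$ over the values of $U_i$ with the following property. If $P_i$ is the law of $n$ records driven by a uniformly chosen word of $\mathcal C_i$, then, as $n\to\infty$,*
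$$\mathrm{ov}(P_0,P_1)\ge(1-o(1))\,e^{-n\kappa}.$$
*If $\mathsf D(U_0)=\mathsf D(U_1)=0$, the same holds with $\kappa=0$.*

*Proof.* Choose $\gamma$ with $\max_i\mathsf I(U_i)<\gamma<h'$. Draw $w_1,\dots,w_n$ independently from the law of $W$. Given $w$, draw the words of $\mathcal C_i$ independently from $\prod_tP(U_i=a_t\mid w_t)$. Put
$$\Gamma(z)=\prod_tP(z_t\mid w_t),\qquad \Lambda_i(z\mid a)=\prod_tP(z_t\mid U_i=a_t,w_t).$$
Call $(w,a,z)$ *$i$-good* if
$$\Lambda_i(z\mid a)\le e^{n\gamma}\,\Gamma(z)\quad\text{and}\quad\Lambda_i(z\mid a)\le e^{n\kappa}\prod_ta_t(z_t).$$
By the law of large numbers, $n$ independent copies of $(W,U_i,Z)$ are $i$-good with probability $1-o(1)$. If $\mathsf D(U_i)=0$, the second condition always holds with $\kappa=0$.

Define
$$F_i(z)=\frac1M\sum_{a\in\mathcal C_i}\Lambda_i(z\mid a)\,\mathbf 1\{(w,a,z)\text{ is }i\text{-good}\}.$$
Then $P_i\ge e^{-n\kappa}F_i$. Given $w$, the mean of $F_i(z)$ is at most $\Gamma(z)$. The deficit, summed over $z$ and averaged over $w$, is the probability of not being $i$-good. The conditional variance of $F_i(z)$ is at most $e^{n\gamma}\Gamma(z)^2/M$. Therefore
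$$\mathbb E\|F_i-\Gamma\|\le o(1)+\sqrt{e^{n\gamma}/M}=o(1).$$
Some realization has $\|F_0-\Gamma\|+\|F_1-\Gamma\|=o(1)$, and hence $\mathrm{ov}(F_0,F_1)\ge1-o(1)$. ∎

### Proof of Theorem 3

*Part 1.* Fix a configuration, an index $i$ and a value $w$. Write $\Lambda_a=P(Z=\cdot\mid U_i=a,w)$. The law of $Z$ given $w$, and the contributions of $w$ to $\mathsf I(U_i)$ and $\mathsf D(U_i)$, are determined by the average over $a$ of
$$\Big(\Lambda_a,\ H(\Lambda_a),\ -\sum_z\Lambda_a(z)\log a(z)\Big).$$
This vector lies in an affine space of dimension $|\mathcal Z|+1$. By Carathéodory's theorem, a reweighting supported on $|\mathcal Z|+2$ values of $a$ preserves the average. The joint law of $(W,Z)$ is unchanged, so the new $U_0$ and $U_1$ can be coupled conditionally independently given $(W,Z)$. A second application reduces $W$ to five values and preserves the four numbers $\mathsf I(U_i),\mathsf D(U_i)$.

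Reduced configurations are described by boundedly many weights, laws $\Lambda_a$ and points of $\mathcal M_i$. These parameters range over a compact set. If the atoms are treated as labelled, $\mathsf I$ and $\mathsf D$ are continuous in the parameters. Merging atoms that coincide increases neither. Hence the infimum defining $E(h)$ is attained, and so is the one defining $h^*$ when it is finite. It follows that $E(h)=0$ exactly when $h\ge h^*$.

An exact configuration with $\mathsf I(U_0)=\mathsf I(U_1)=0$ has $U_0=P(Z=\cdot\mid W)=U_1$. Conversely, a common point of the sets gives such a configuration. In any exact configuration, $P(Z=\cdot\mid w)$ lies in both convex hulls. Conversely, a common point of the hulls gives an exact configuration with constant $W$.

*Part 2.* By the minimax theorem, the least sum of worst-case errors equals $\alpha=\mathrm{ov}(P_0,P_1)$, where $P_i$ is the mixture under a least favorable prior on $\mathcal U_i$. Let $\mu=\min(P_0,P_1)/\alpha$. Then $\mathrm{KL}(\mu\|P_i)\le\log(1/\alpha)$.

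Draw $Z_1^N$ from $\mu$. Then draw a drift $A^i\in\mathcal U_i$ from the posterior under the $i$th prior. The divergence of the law of $(A^i,Z_1^N)$ from the corresponding Bayesian joint law is $\mathrm{KL}(\mu\|P_i)$. Expand it by the chain rule with $A^i$ first, and drop the nonnegative first term:
$$\log(1/\alpha)\ge\sum_t\Big(\mathbb E[-\log A^i_t(Z_t)]-H(Z_t\mid A^i,Z_{<t})\Big).$$

Take $T$ uniform and independent, and set $W=(T,Z_{<T})$, $Z=Z_T$ and $U_i=A^i_T$. Since $H(Z_t\mid A^i,Z_{<t})\le H(Z_t\mid A^i_t,Z_{<t})$, the right side is at least $N\mathsf D(U_i)$. Also
$$N\,\mathsf I(U_i)\le I(A^i;Z_1^N)\le\log|\mathcal U_i|\le Nh .$$
Both $U_i$ are thus feasible in (5), which gives $NE(h)\le\log(1/\alpha)$.

*Part 3.* Choose $h'\in(h^*,h)$. Apply Lemma 2 to an optimal exact configuration, with $n=N$ and $\kappa=0$. ∎

### Proof of Theorem 4

*Achievability.* Let $u$ stay in $\mathcal M\in\mathcal H_g$, with $h(u)<h$, and fix $\varepsilon>0$. By (E4), there is a sequence $v$ in a finite set $\mathcal A\subseteq\mathcal M$ with $h_0(v)<h$ and $\rho_N(u,v)\le\varepsilon$ for large $N$.

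By Lemma 1 and (E1), for large $N$ the variable $U=v_T$ is feasible in (5), whatever the data. Consequently
$$\hat S_g\le\frac1k\sum_{j<k}\ \frac1N\sum_t\log\frac{f_j(Z_t\mid v_t,B_t^j)}{v_t(Z_t)},$$
where $f_j$ is the empirical conditional probability table for contexts of length $j$. Empty rows are taken to be uniform.

Each summand is at most $\log(1/c)$, and $|\log u_t(z)-\log v_t(z)|\le\|u_t-v_t\|/c$. So if $\hat S_g\ge s$, some $j$ satisfies
$$\sum_{t>k}\log\frac{f_j(Z_t\mid v_t,B_t^j)}{u_t(Z_t)}\ge N(s-\varepsilon/c)-k\log(1/c).$$

For $t>k$, the context involves only earlier records. For any fixed table in place of $f_j$, the exponential of the left side therefore has expectation one. The number of possible pairs $(j,f_j)$ is at most
$$k\,(N+1)^{|\mathcal A||\mathcal Z|^k}=e^{o(N)}.$$
Markov's inequality and a union bound give $P_u(\hat S_g\ge s)\le e^{-N(s-\varepsilon/c-o(1))}$. Since $\varepsilon$ is arbitrary, (7) follows.

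If the algorithm returns $g'\ne g$, then $\hat S_g=\max\{\hat S_g,\hat S_{g'}\}\ge E(h)$ by (6). Its exponent is thus at least $E(h)$.

*Converse.* Fix a sequence of rules and $\eta>0$. By (6), there are distinct hypotheses $g_0,g_1$ and a tuple $(W,Z,U_0,U_1)$ such that $U_i$ lies in one member of $\mathcal H_{g_i}$, with $\mathsf I(U_i)\le h$ and $\mathsf D(U_i)<E(h)+\eta$.

With a small probability, let $W$ take a new value on which both $U_i$ are constant. This makes $\mathsf I(U_i)<h'$ for some $h'<h$, and preserves the strict bounds on $\mathsf D(U_i)$. By Lemma 2, we can fix $n$ and lists $\mathcal C_i$ of fewer than $e^{nh}$ words with
$$\mathrm{ov}(P_0,P_1)\ge e^{-n(E(h)+2\eta)}.$$
Every infinite concatenation of words from $\mathcal C_i$ obeys $\mathcal H_{g_i}$, and by (E2) it has entropy below $h$.

We build two such concatenations in stages. Suppose that prefixes of a common length $L$ have been fixed. Extend each by $r$ independent uniform words from its list. The two resulting laws of $N=L+rn$ records have overlap at least $c^Le^{-rn(E(h)+2\eta)}$, and the rule's two average error probabilities sum to at least this. For large $r$, there are therefore an index $i$ and a deterministic extension of prefix $i$ on which the error is at least $e^{-N(E(h)+3\eta)}$. Fix that extension, extend the other prefix to length $N$ by arbitrary words from its list, and repeat.

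One index is chosen infinitely often. Its limiting drift has exponent at most $E(h)+3\eta$. Let $\eta\to0$. ∎

### Proof of Corollary 2

Two laws from different sets disagree on some event, and so do all nearby pairs. By compactness, finitely many events separate all such pairs. Replace each record by its cell in the partition generated by these events. Then, with probability $1/2$, replace that cell by a uniformly random one.

The images of the $\mathcal M_g$ are disjoint compact subsets of some $\Delta_c$. By (E3), the entropy of the drift does not increase. Theorem 3 gives $E(h)>0$ for small $h>0$, and Theorem 4 applies. ∎

### Proof of Proposition 1

For item 1, cut time into intervals of length $n$. On each interval, use the point of a fixed $\varepsilon$-net nearest to the first term. The limiting average error is at most $\varepsilon$, and (E2) bounds $h_0$ by $O_\varepsilon(1/n)$.

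For item 2, write the polynomial in local time on each such interval. If it has degree $D$, round its coefficients modulo one to precision $\varepsilon/((D+1)n^D)$. The error is at most $\varepsilon$, and only polynomially many words in $n$ arise. In both cases, let $n\to\infty$.

For item 3, the $2n$ relevant endpoints cut the circle into at most $2n$ arcs. So at most $2n$ words of length $n$ occur, and (E2) applies. Item 4 is (E3). ∎

### Proof of Theorem 5

For $A\subseteq\{1,\dots,d\}$, put $m_A=p'(x_A)/p(x_A)$, and define
$$b_K(x_K)=\sum_{A\subseteq K}(-1)^{|K\setminus A|}\,m_A .$$
Equality of the univariate marginals and Möbius inversion give
$$m_A=1+\sum_{K\subseteq A,\ |K|\ge2}b_K(x_K),\qquad b_K=O(\|p-p'\|)\ \text{ for }|K|\ge2 .$$

For each $K$ with $|K|\ge2$, fix a cyclic permutation $\sigma$ of $K$. At each time, choose a pair $(K,y)$, where $y$ is a value of $X_K$, with probability $|b_K(y)|\,\delta^{-|K|}$. Then draw $\xi\in\{\pm1\}^K$ uniformly subject to $\prod_j\xi_j=\operatorname{sign}b_K(y)$. Set
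$$\pi_j(x)=s\big(1+\delta\,\xi_j\,\mathbf 1\{x_{\sigma(j)}=y_{\sigma(j)}\}\big)\quad\text{for }j\in K,$$
and $\pi_j=s$ for $j\notin K$. With the remaining probability, set $\pi_j=s$ for all $j$. This is well defined when $\|p-p'\|$ is small, and it has property 1.

The number of possible mechanisms is bounded in terms of $\mathcal X$, and the last one has probability $1-O(\|p-p'\|)$. The entropy of one draw is therefore below $h$ when $\|p-p'\|$ is small. By the law of large numbers, it equals $h_0$ of the sequence almost surely. This is property 2.

Every nonempty proper subproduct of the $\xi_j$ has mean zero. Given $(K,y)$,
$$\mathbb E\prod_{j\in A}\pi_j(x)=s^{|A|}\Big(1+\mathbf 1\{K\subseteq A,\ x_K=y\}\,\delta^{|K|}\operatorname{sign}b_K(y)\Big).$$
Averaging over the choice of mechanism gives $s^{|A|}m_A$. Hence
$$P(R_A=0,\ X_A=x_A)=s^{|A|}\,p'(x_A)\quad\text{for all }A\text{ and }x_A .$$
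By inclusion–exclusion, these probabilities determine the law of a record. The records are i.i.d., which proves property 3. ∎

## D Limitations

The exact exponent is proved for finite alphabets without lags, and the optimal rule takes the budget as an input. With lags we prove tracking, and for general records only Corollary 2. Above the threshold, Theorem 4 excludes a positive exponent common to all admissible infinite drifts; the stronger conclusion that no test beats guessing is proved for lists. The remainder in (7) depends on the drift. The dimension is fixed, and we make no claim that the constants or the computation scale well with it. We report no experiments.
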